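\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\M{\mathcal M}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Environmental speed and optimal harvesting]{Slowing down the whole environment never lowers the maximum sustainable yield of competing species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the speed of environmental change affects what can be harvested from an ecosystem. The model has any number of competing species, each of which can be harvested, and possibly stocked, at unbounded rates and constant prices. The environment is an arbitrary stationary ergodic process, which may combine regime switching and seasons, together with white noise in the per-capita growth rates. We prove that slowing down all these layers by the same factor, with the stochastic growth rates held fixed, never lowers the optimal long-run yield. The same holds for the optimal discounted revenue, averaged over the initial environment, in the limit of a large initial stock. No concavity or Markov property is needed. The proof is pathwise: a population trajectory from the fast environment is used as a harvesting threshold in the slow one.

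As the environment becomes fast, the yield decreases to the maximum sustainable yield of the averaged model, provided stocking is absent or costs more than harvesting pays. For one persistent species without white noise or stocking, we express the slow limit through a fluid queue. Two hypotheses are shown to be indispensable. Every growth law that is not competitive violates the monotonicity when it is alternated with suitable competitive seasons. The monotonicity can also fail, for the logistic model, if the switching is slowed down but the white noise is not.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:int}

Harvested populations are exposed to weather, seasons and regime shifts, whose time scales range from days to decades. A manager needs to know whether these fluctuations raise or lower the harvest that can be sustained, and whether fast or slow fluctuations are worse. The best known answer concerns one species driven by white noise. There a threshold strategy is optimal, and more noise means less yield when the It\^o drift is held fixed; see \citet{AS98}, \citet{HNUW19} and Theorem 2.3 of \citet{AH22}. In discrete time, \citet{H21} found that fluctuations are usually, but not always, harmful.

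Less is known when the environment has memory. Seasonal logistic models were studied by \citet{FW98}, \citet{XBD05} and \citet{CGJS09}. With regime switching or several species the optimal strategy is rarely explicit, and one has relied on verification theorems and computation \citep{SSZ11,HTPY19}. \citet{HTU21} combined switching, seasons and white noise in one model of harvesting and stocking. In their Section 4.3 they computed the value function for a range of switching rates, and conjectured that fast switching leads to the averaged control problem. Their experiment raises the question we take up: \emph{is there a general law relating the optimal yield to the speed of the environment?}

Such laws exist in other settings, mostly linear. They include the reduction principle of \citet{K82} and \citet{A12}, and the monotonicity of periodic principal eigenvalues in the frequency \citep{LLPZ19}, which \citet{MF24} extended to certain effective Hamiltonians. For queues, see \citet{BR98}. The results on frequency rest on symmetry, and growth rates can be non-monotone without it \citep{MSS24}. Nonlinear competition looks even less promising, since the switching rate can change which species survives \citep{BL16}. For a single species there are already two opposing effects. A slow environment is easier to track, but its long bad spells cause deep collapses. To our knowledge, no monotonicity of the optimal yield was known even for one logistic species switching between two states.

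We show that, when every species can be harvested selectively, such a law holds for all competitive communities. Our contributions are as follows.
\begin{enumerate}
\item We turn any strategy into a strategy for a slower version of the same environment whose long-run net catch of every species is at least as large (Theorem \ref{t:path}). All layers of the environment are slowed together.
\item We deduce that the optimal long-run yield, and the mean discounted value of a large stock, are monotone in the time scale (Theorem \ref{t:mono}).
\item We find the fast limit when stocking is absent or costs more than harvesting pays. We find the slow limit for one persistent species without white noise or stocking (Theorems \ref{t:fast} and \ref{t:slow}).
\item We prove that no growth law can be added to the competitive ones without losing the monotonicity (Theorem \ref{t:conv}), and that the white noise cannot in general be left unscaled (Proposition \ref{p:noise}).
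\end{enumerate}

Section \ref{sec:for} contains the model and the main results. Section \ref{sec:ext} treats other prices, bounded rates and unscaled noise. Examples are given in Section \ref{sec:ex} and a discussion in Section \ref{sec:disc}. The proofs are in the appendices.

\section{Model and Results}\label{sec:for}

Let $(\Omega,\F,(\F_s)_{s\in\R},\P)$ satisfy the usual conditions and carry a group $(\vartheta_s)$ of measure-preserving shifts with $\vartheta_u^{-1}\F_s=\F_{s+u}$. The environment has two parts:
\begin{itemize}
\item an ergodic, progressively measurable process $\xi(s)=\xi(0)\circ\vartheta_s$ with values in a measurable space $\M$;
\item an $(\F_s)$-Brownian motion $w$ in $\R^d$ with $w(s+u)-w(u)=w(s)\circ\vartheta_u$.
\end{itemize}
The filtration describes what the manager knows, and may contain forecasts of $\xi$. The three layers of \citet{HTU21} are obtained by taking $\xi(s)=(\alpha(s),\,s+\Theta \bmod T)$. Here $\alpha$ is a stationary irreducible finite Markov chain, $\Theta$ is a uniform phase, and $\alpha,\Theta,w$ are independent.

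There are $n$ species. Species $i$ has stochastic growth rate $g_i(x,e)$ when the population vector is $x\in\R_+^n$ and the environment is $e\in\M$. Its white noise is described by a bounded measurable $\sigma_i:\M\to\R^d$, and we put
\[
a_i=|\sigma_i|^2,\qquad N_i(s)=\int_0^s\sigma_i(\xi(u))\cdot dw(u).
\]
When the environment runs on the \emph{time scale} $\tau>0$, the populations start from $X(0-)=x\in(0,\infty)^n$ and satisfy
\begin{equation}\label{e:log}
\log X_i(t)=\log x_i+\int_0^t g_i\big(X(u),\xi(u/\tau)\big)\,du+\tau N_i(t/\tau)-E_i(t)+S_i(t).
\end{equation}
The cumulative harvesting and stocking efforts $E_i,S_i$ are finite, nondecreasing, right-continuous, $(\F_{t/\tau})$-adapted, and zero at time $0-$. The measures $dE_i$ and $dS_i$ are mutually singular. Writing ${}^c$ for the continuous part, the amounts harvested and stocked are
\[
H_i(t)=\int_0^tX_i\,dE_i^c+\sum_{u\le t}(\Delta X_i(u))^-,\qquad
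I_i(t)=\int_0^tX_i\,dS_i^c+\sum_{u\le t}(\Delta X_i(u))^+ .
\]
In terms of the Brownian motion $w^\tau(t)=\sqrt\tau\,w(t/\tau)$, equation \eqref{e:log} reads
\begin{equation}\label{e:ito}
dX_i=X_i\Big(g_i+\frac{\tau a_i}{2}\Big)dt+\sqrt\tau\,X_i\,\sigma_i\cdot dw^\tau-dH_i+dI_i .
\end{equation}

\textit{\textbf{Biological interpretation}: Formally, the per-capita growth rate at time $t$ is $g_i(X(t),\xi(t/\tau))+\dot N_i(t/\tau)$. Doubling $\tau$ plays the same environmental record at half the speed. Seasons and regimes last twice as long. The intensity of the white noise, which is a variance times a correlation time, also doubles.}

A strategy $(E,S)$ is \emph{admissible} if $\sup_t\E I_i(t)/(1+t)<\infty$ for each $i$. A unit of species $i$ sells for $P_i>0$ and costs $C_i\ge P_i$ to stock. The revenue is $R(t)=P\cdot H(t)-C\cdot I(t)$. For a fixed initial state $x$ and a discount rate $\delta>0$, the \emph{maximum sustainable yield} and the \emph{value function} are
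\[
Y(\tau)=\sup\,\liminf_{t\to\infty}\frac{\E R(t)}{t},\qquad
V(x,\tau)=\sup\,\E\int_{[0,\infty)}e^{-\delta t}\,dR(t).
\]
The suprema run over admissible strategies. In the problem \emph{without stocking} we also require $S\equiv0$. Our results apply to both problems unless we say otherwise.

The expectation defining $V$ includes an average over the initial environment. Since a surplus can be sold at time $0$, the difference $V(x,\tau)-P\cdot x$ is nondecreasing in $x$. We set
\[
W(\tau)=\sup_x\,\big[V(x,\tau)-P\cdot x\big]=\lim_{\min_i x_i\to\infty}\big[V(x,\tau)-P\cdot x\big].
\]
Thus a large initial stock $x$ is worth $P\cdot x+W(\tau)+o(1)$.

Inequalities between vectors are understood coordinatewise. The following assumption is in force everywhere except in Theorem \ref{t:conv}.

\begin{asm}\label{a:1}
\begin{enumerate}[{\rm(a)}]
\item The function $g$ is measurable. On bounded subsets of $\R^n_+$, $g(\cdot,e)$ is bounded and Lipschitz, uniformly in $e$.
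\item The community is \emph{competitive}: $g(x,e)\ge g(x',e)$ whenever $x\le x'$.
\item For each $\tau>0$ there is $B_\tau$ such that $g_i(x,e)+\tau a_i(e)/2\le0$ whenever $x_i\ge B_\tau$.
\end{enumerate}
\end{asm}

By (a) and (b), $g_i\le r^*:=\sup_{j,e}|g_j(0,e)|<\infty$. Hence \eqref{e:log} has a unique global solution, path by path. By \eqref{e:ito}, localization and Fatou's lemma,
\begin{equation}\label{e:bal}
\E\big[X_i(t)+H_i(t)-I_i(t)\big]\le x_i+\E\int_0^tX_i\Big(g_i+\frac{\tau a_i}2\Big)du\le x_i+K_\tau t
\end{equation}
for a constant $K_\tau$. In particular $\E X(t)$ and $\E H(t)$ grow at most linearly, and $Y$, $V$, $W$ are finite.

\subsection{Monotonicity in the time scale}

\begin{thm}\label{t:path}
Let $0<\tau<\tau'$ and $\theta=\tau/\tau'$. For every admissible strategy on the time scale $\tau$ there is an admissible strategy on the time scale $\tau'$, with the same initial state $x$, such that the following holds. Mark the quantities of the new strategy by a tilde. Then almost surely, for all $t\ge0$ and all $i$,
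\begin{gather}
\wt X_i(t/\theta)\le X_i(t),\qquad \theta\,\wt I_i(t/\theta)\le I_i(t),\label{e:p1}\\
\theta\,(\wt H_i-\wt I_i)(t/\theta)\ \ge\ (H_i-I_i)(t)+(1-\theta)\big(X_i(t)-x_i\big).\label{e:p2}
\end{gather}
\end{thm}

The new strategy is explicit and does not depend on the prices. The manager of the slow system simulates the fast system on the environmental record observed so far. She copies its per-capita stocking rates, and harvests a species exactly when it would otherwise exceed its simulated size.

Our main result follows from this comparison.

\begin{thm}\label{t:mono}
The functions $\tau\mapsto Y(\tau)$ and $\tau\mapsto W(\tau)$ are nondecreasing. Moreover, for $\tau<\tau'$, $\theta=\tau/\tau'$ and every $x$,
\begin{equation}\label{e:disc}
V(x,\tau)-P\cdot x\ \le\ \theta\,\big[V(x,\tau')-P\cdot x\big]+(1-\theta)\,W(\tau').
\end{equation}
\end{thm}

\begin{rem}
Theorem \ref{t:path} and the monotonicity of $Y$ use neither stationarity nor ergodicity. The discount rate is the same on both sides of \eqref{e:disc}; this is where stationarity enters.
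\end{rem}

\subsection{Fast and slow environments}

Let $\bar g(z)=\E g(z,\xi(0))$. For $\delta\ge0$ put
\[
\bar F_\delta(z)=\sum_{i=1}^nP_iz_i\big(\bar g_i(z)-\delta\big),\qquad M_\delta=\max_{z\in\R^n_+}\bar F_\delta(z).
\]
The number $M_0$ is the classical maximum sustainable yield of the averaged model $\dot z_i=z_i\bar g_i(z)$.

\begin{thm}\label{t:fast}
For every $\tau>0$ we have $Y(\tau)\ge M_0$ and $\delta W(\tau)\ge M_\delta$. If there is no stocking, or if $C_i>P_i$ for all $i$, then
\[
Y(\tau)\downarrow M_0\quad\text{and}\quad \delta W(\tau)\downarrow M_\delta\qquad\text{as }\tau\downarrow0 .
\]
\end{thm}

The proof shows that a constant threshold $z\in(0,\infty)^n$ earns at least $\bar F_0(z)$ per unit of time. So the lower bound can be approached without observing the environment.

One might expect the slow limit to be the mean of the yields of the frozen environments. This is not so in general, because a bad spell twice as long requires a recovery twice as long.

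\begin{thm}\label{t:slow}
Suppose that $n=1$, $P=1$, $\sigma=0$ and there is no stocking. Put $r(e)=g(0,e)$ and $\lambda(e)=\max_{z\ge0}zg(z,e)$, and assume that $\bar r:=\E r(\xi(0))>0$. Let
\[
Z(s)=\sup_{-\infty<u\le s}\Big(-\int_u^sr(\xi(v))\,dv\Big).
\]
Then
\[
Y(\tau)\uparrow\E\big[\lambda(\xi(0))\,\mathbf 1_{\{Z(0)=0\}}\big]\qquad\text{as }\tau\to\infty .
\]
\end{thm}

The process $Z$ is the stationary workload, as constructed by \citet{L62}, of a fluid queue with net input rate $-r(\xi)$. It measures the growth still needed to make up for past declines.

\subsection{Competition is necessary}

\begin{thm}\label{t:conv}
Let $f:\R^n_+\to\R^n$ be locally Lipschitz and not competitive, so that $f_k(z')<f_k(z)$ for some $k$ and some $z'\le z$. Then there are prices, an initial state and a periodic environment with three seasons and $\sigma=0$ for which the following holds. The growth law is $f$ in one season and satisfies Assumption \ref{a:1} in the other two. In the problem without stocking,
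\[
Y(1)<\liminf_{\tau\downarrow0}Y(\tau),
\]
and $Y(1)$ is smaller than an equilibrium yield of the averaged model.
\end{thm}

Thus any Allee effect, mutualism or predation destroys both the monotonicity and the lower bound in some seasonal environment.

\section{Extensions}\label{sec:ext}

\subsection{Prices that depend on the population size}

Suppose that a unit of species $i$ is sold at the price $P_i(x_i)$ and stocked at the cost $C_i(x_i)$. A jump is paid for by integrating these functions over the population sizes that it crosses.

\begin{prop}\label{p:price}
Let $0\le P_i\le C_i$ be bounded and continuous, and let $zP_i(z)$ and $zC_i(z)$ be nondecreasing in $z$. Then $Y$ is nondecreasing in $\tau$.
\end{prop}

An example is the net price $(p-c/z)^+$, in which $c$ is a cost of effort.

\subsection{Bounded harvesting and stocking rates}

In Sections 2 and 3.1 of \citet{HTU21} the control has the form
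\[
\text{(i)}\quad d(H-I)=U\,dt\qquad\text{or}\qquad\text{(ii)}\quad d(H-I)=UX\,dt .
\]
We restrict the admissible strategies to one of these forms, with $U(t)\in[-u_-,u_+]$ and $u_\pm\ge0$.

\begin{prop}\label{p:rate}
Let $n=1$ and $\sigma=0$. Suppose that $u_+\ge\sup_{z,e}zg(z,e)$ in case {\rm(i)}, or that $u_+\ge\sup_{z,e}g(z,e)$ in case {\rm(ii)}. Then the optimal long-run yield of the restricted problem is nondecreasing in $\tau$.
\end{prop}

\subsection{Slowing down only one layer}

Let $\alpha$ be a stationary Markov chain on $\{1,2\}$, independent of $w$, with rates $q_{12}=\omega$ and $q_{21}=9\omega$. Consider the Verhulst--Pearl model
\[
dX=X\big(\mu(\alpha)-\kappa(\alpha)X\big)dt+\sqrt2\,X\,dw-dH,\qquad \mu=(1,2),\quad\kappa=(\tfrac19,9).
\]
We use the natural filtration, unit price and no stocking. Let $\wh Y(\omega)$ be the optimal long-run yield. Here the noise intensity does not change with $\omega$.

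\begin{prop}\label{p:noise}
We have $\displaystyle\limsup_{\omega\to0}\wh Y(\omega)\le\frac1{90}$ and $\displaystyle\liminf_{\omega\to\infty}\wh Y(\omega)\ge\frac1{10e}$.
\end{prop}

Fast switching therefore gives more than three times the yield of slow switching in this model.

\section{Examples}\label{sec:ex}

In this section there is no stocking and all prices equal $1$.

\subsection{The Verhulst--Pearl model with switching and seasons}

Let $g(z,e)=r(e)-\kappa(e)z$, with $r,\kappa$ bounded, $\inf\kappa>0$ and $\bar r>0$. Then $M_0=\bar r^2/(4\bar\kappa)$, where $\bar\kappa=\E\kappa(\xi(0))$.

The seasonal example of \citet{HTU21} has drift $X(4-\alpha+\sin2\pi t-2X)$, unit noise intensity, and two equally likely states $\alpha\in\{1,2\}$. These dynamics correspond to $\tau=1$ and $r=\frac72-\alpha+\sin 2\pi s$. Hence $Y(\tau)\ge\frac12$ for all $\tau$, and $Y(\tau)\downarrow\frac12$ as $\tau\downarrow0$.

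Now let $\sigma=0$, and let $\xi$ be a two-state chain with $r_1>0>r_2$. The process $Z$ is stationary and Lipschitz. Its derivative is $-r(\xi)$ on $\{Z>0\}$ and vanishes almost everywhere on $\{Z=0\}$. Hence $\E[r(\xi(0));Z(0)=0]=\bar r$. Since $Z(0)=0$ forces $\xi(0)=1$ almost surely, $\P\{Z(0)=0\}=\bar r/r_1$. So the yield rises monotonically
\[
\text{from}\quad\frac{\bar r^2}{4\bar\kappa}\quad\text{to}\quad\frac{r_1\bar r}{4\kappa_1}.
\]
For equally likely states with $r=(3,-1)$ and $\kappa=2$, these numbers are $1/8$ and $3/8$. The mean of the frozen yields is $9/16$.

\subsection{White noise alone}

Suppose that $g$ and $\sigma$ do not depend on $e$. Theorem \ref{t:mono} then says that, at fixed stochastic growth rates, scaling up the noise never lowers the yield of a competitive community. The loss found by \citet{AH22} at fixed It\^o drift is therefore, for noise proportional to the population size, due entirely to the fall of the stochastic growth rate.

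For $g(z)=r-\kappa z$ with $r,\kappa>0$, put $D=\tau a/2>0$. Their formula (2.12) gives the yield of the threshold $z$ as
\[
\frac{D\,z^{1+r/D}e^{-\kappa z/D}}{\int_0^zu^{r/D-1}e^{-\kappa u/D}\,du}\ \ge\ rz\,e^{-\kappa z/D}.
\]
Taking $z=D/\kappa$ gives $Y(\tau)\ge r\tau a/(2e\kappa)$. This shows why Theorem \ref{t:slow} excludes white noise.

\subsection{Nonconcave models}

Assumption \ref{a:1} holds for every Lotka--Volterra system $g_i=r_i(e)-\sum_j\kappa_{ij}(e)x_j$ with bounded coefficients, $\kappa_{ij}\ge0$ and $\inf_e\kappa_{ii}(e)>0$. This includes the switched systems of \citet{BL16}. Their optimal yield is thus monotone in the switching rate, whichever species would survive without harvesting. The assumption also holds for the Nisbet--Gurney law $g=(4-\alpha)e^{-z}-1$ with $\sigma=0$, whose drift $zg$ is not concave.

\section{Discussion}\label{sec:disc}

For competing species that can all be harvested selectively, the benefit of tracking a slow environment is always at least as large as the damage done by its long bad spells. The averaged model, built from stochastic growth rates, gives a conservative estimate of the optimal yield. These conclusions do not require knowing the optimal strategy. The slow system is kept below the fast one, so its per-capita growth is at least as large, and convexity converts this extra growth into catch.

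A larger mean yield does not imply a safer population. In a slow environment the catch may come in rare booms, separated by long periods at low density. Our model has no demographic noise, so these periods never end in extinction.

Some questions remain. Proposition \ref{p:noise} rules out a general law when only the switching is slowed down. It does not settle the case computed in Section 4.3 of \citet{HTU21}, where the noise is fixed, only the growth rate switches and the control cost is quadratic. We also do not treat prices that depend on the environment, or competitors that cannot be harvested.

\appendix

\section{The Pathwise Comparison}\label{app:path}

We use the Skorokhod reflection map \citep[Chapters 13--14]{W02}. For a c\`adl\`ag function $\Phi$ on $[0,\infty)$, put $L(s)=\sup_{u\le s}\Phi(u)^-$ and $L(0-)=0$. Then $\Phi+L\ge0$ and $\int(\Phi+L)\,dL=0$. The map $\Phi\mapsto\Phi+L$ is $2$-Lipschitz for the supremum norm on each interval $[0,s]$.

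\subsection{The new strategy}

In this appendix both systems are indexed by environmental time $s$. Real time is $\tau s$ in the fast system and $\tau's$ in the slow one. With $y=\log X$,
\[
y(s)=\log x+\tau\int_0^sg(e^{y},\xi)\,du+\tau N(s)-E(s)+S(s).
\]
We look for $\wt y$ and a nondecreasing $L$ such that
\begin{equation}\label{e:shadow}
\begin{gathered}
\wt y(s)=\log x+\tau'\int_0^sg(e^{\wt y},\xi)\,du+\tau'N(s)-L(s)+\theta^{-1}S(s),\\
\wt y\le y,\qquad\int(y_i-\wt y_i)\,dL_i=0\quad\text{for all }i.
\end{gathered}
\end{equation}
It suffices that $D=y-\wt y$ be the coordinatewise reflection of
\begin{equation}\label{e:Phi}
\Phi[D](s)=y(s)-\log x-\tau'N(s)-\theta^{-1}S(s)-\tau'\int_0^sg(e^{y-D},\xi)\,du .
\end{equation}
For each path, $y$ is bounded on bounded time intervals. On such intervals the map $D\mapsto g(e^{y-D},\xi)$ is bounded and Lipschitz on $\R^n_+$. Picard iteration therefore gives a unique solution, and it is adapted. The threshold strategies used in the later appendices are constructed in the same way.

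Let $\wt E-\wt S$ be the Jordan decomposition of $L-\theta^{-1}S$. This is the new strategy, and $\wt X=e^{\wt y}$ is its population. There is a nondecreasing process $O$ with
\begin{equation}\label{e:O}
L=\wt E+O,\qquad\theta^{-1}S=\wt S+O .
\end{equation}

\subsection{The main inequality}

Fix a species $i$ and drop its index from $x,y,\wt y,E,S,L$. We write $g_i(X)$ and $g_i(\wt X)$ for its growth rates in the two systems. Let $\pi\le\gamma$ be continuous nondecreasing functions from $\R$ to $[0,\infty)$, with primitives $\Pi$ and $\Gamma$. They are the price and the cost per unit of effort. Put
\[
\mathcal R(s)=\int_0^s\pi(y)\,dE^c-\int_0^s\gamma(y)\,dS^c-\sum_{\substack{u\le s\\ \Delta y(u)<0}}\Delta\Pi(y(u))-\sum_{\substack{u\le s\\ \Delta y(u)>0}}\Delta\Gamma(y(u)),
\]
and define $\wt{\mathcal R}$ in the same way from $\wt y,\wt E,\wt S$.

\begin{lem}\label{l:main}
For all $s\ge0$,
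\[
\theta\,\wt{\mathcal R}(s)\ge\mathcal R(s)+(1-\theta)\big[\Pi(y(s))-\Pi(\log x)\big].
\]
\end{lem}

\begin{proof}
Define $v$ by
\[
y=\theta\,\wt y+(1-\theta)\,v .
\]
Thus the fast population is a geometric mean of the slow population and a fictitious reserve $e^v$. We have $\wt y\le y\le v$. The three coincide $dL$-almost everywhere and at time $0-$. Since $\theta\tau'=\tau$, the noise and the stocking cancel in $v$:
\begin{equation}\label{e:v}
(1-\theta)\,dv=-\tau\big[g_i(\wt X)-g_i(X)\big]ds-dE+\theta\,dL .
\end{equation}
The bracket is nonnegative, because $\wt X\le X$ in every coordinate and the community is competitive.

We claim that the process of finite variation
\[
\Lambda=\theta\,\wt{\mathcal R}-\mathcal R-(1-\theta)\,\Pi(v)
\]
is nondecreasing. This proves the lemma, since $\Lambda(0-)=-(1-\theta)\Pi(\log x)$ and $\Pi(v)\ge\Pi(y)$.

\emph{The continuous part.} By \eqref{e:O} and $\pi\le\gamma$,
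\[
\theta\,d\wt{\mathcal R}^c\ge\theta\,\pi(\wt y)\,dL^c-\gamma(\wt y)\,dS^c .
\]
Together with \eqref{e:v} this gives
\begin{align*}
d\Lambda^c\ \ge\ &\theta\big[\pi(\wt y)-\pi(v)\big]dL^c+\big[\gamma(y)-\gamma(\wt y)\big]dS^c\\
&+\big[\pi(v)-\pi(y)\big]dE^c+\tau\,\pi(v)\big[g_i(\wt X)-g_i(X)\big]ds .
\end{align*}
The first term vanishes and the other three are nonnegative.

\emph{The jumps.} By \eqref{e:Phi}, $L$ can jump only when $E$ or $S$ jumps. These two never jump together. For a convex $C^1$ function $\varphi$, consider the Jensen gap
\[
J_\varphi=\theta\,\varphi(\wt y)+(1-\theta)\,\varphi(v)-\varphi(y)\ge0 .
\]
At every jump we have $\Delta J_\varphi\le0$. Indeed, there are three cases.
\begin{itemize}
\item If $\Delta L>0$, then $J_\varphi=0$ after the jump.
\item If $\Delta L=0$ and $\Delta E>0$, then $\wt y$ stays fixed and $y$ falls. The derivative of $J_\varphi$ in $y$ at fixed $\wt y$ is $\varphi'(v)-\varphi'(y)\ge0$.
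\item If $\Delta L=0$ and $\Delta S>0$, then $v$ stays fixed and $y$ rises. The derivative of $J_\varphi$ in $y$ at fixed $v$ is $\varphi'(\wt y)-\varphi'(y)\le0$.
\end{itemize}
When $\Delta E>0$, we have $\Delta\wt y\le0$, and so $\Delta\Lambda=-\Delta J_\Pi\ge0$. When $\Delta S>0$, we have
\[
\wt y(s)=\min\{\wt y(s-)+\theta^{-1}\Delta S(s),\,y(s)\}\ge\wt y(s-).
\]
Also $\Delta v\ge0$ by \eqref{e:v}, so that $\Delta\Pi(v)\le\Delta\Gamma(v)$. Hence $\Delta\Lambda\ge-\Delta J_\Gamma\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:path}]
The first inequality in \eqref{e:p1} is part of \eqref{e:shadow}. The second is Lemma \ref{l:main} with $\pi=0$ and $\gamma(y)=e^y$. It shows that the new strategy is admissible, and that it does not stock if the old one does not. Inequality \eqref{e:p2} is Lemma \ref{l:main} with $\pi(y)=\gamma(y)=e^y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:price}]
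Apply Lemma \ref{l:main} with $\pi(y)=e^yP_i(e^y)$ and $\gamma(y)=e^yC_i(e^y)$. The primitive $\Pi$ is bounded below, since $P_i$ is bounded. Sum over $i$, take expectations, divide by $\tau s=\theta\tau's$ and let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rate}]
By the preceding proof it suffices to check that the new strategy obeys the bounds. The function \eqref{e:Phi} is now absolutely continuous and starts at $0$. The same is therefore true of $L$. Let $u$ and $\wt u$ be the net per-capita harvesting rates of the two systems, each per unit of its own real time.

By \eqref{e:shadow}, $\wt u\ge\min(u,0)$, with equality on $\{\wt y<y\}$. Since $\wt X\le X$, we also get $\wt u\wt X\ge\min(uX,0)$. Almost everywhere on $\{\wt y=y\}$ the derivatives of $\wt y$ and $y$ agree. There $\tau'(g-\wt u)=\tau(g-u)$, so
\[
\wt u=\theta u+(1-\theta)g(X,\xi),\qquad \wt u\wt X=\theta uX+(1-\theta)Xg(X,\xi).
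\]
The bounds follow in both cases.
\end{proof}

\section{Monotonicity}\label{app:mono}

\begin{proof}[Proof of Theorem \ref{t:mono}]
We return to real time. Since $R=P\cdot(H-I)-(C-P)\cdot I$, Theorem \ref{t:path} gives
\begin{equation}\label{e:R}
R(t)\le\theta\,\wt R(t/\theta)+(1-\theta)\,P\cdot\big(x-\wt X(t/\theta)\big).
\end{equation}
Taking expectations and dividing by $t$ shows that $Y(\tau)\le Y(\tau')$.

For the discounted problem we first show that, for every fixed $s\ge0$,
\begin{equation}\label{e:restart}
\E\int_{(s,\infty)}e^{-\delta(t-s)}\,d\wt R(t)\le W(\tau')+\E\,P\cdot\wt X(s).
\end{equation}
Compose the part of the new strategy after time $s$ with the shift $\vartheta_{-s/\tau'}$. This gives an admissible strategy on the time scale $\tau'$, with an integrable $\F_0$-measurable initial state $\chi$. Let $G$ be its discounted revenue. Then \eqref{e:restart} says that $\E[G-P\cdot\chi]\le W(\tau')$.

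Start from a deterministic state $z$. On $\{\chi\le z\}$, harvest down to $\chi$ and follow the shifted strategy. Otherwise harvest down to $\e z$ and stop. This shows that
\[
W(\tau')\ge V(z,\tau')-P\cdot z\ge\E\big[(G-P\cdot\chi)\mathbf 1_{\{\chi\le z\}}\big]-\e\,P\cdot z .
\]
Letting $\e\to0$ and then $\min_iz_i\to\infty$ proves \eqref{e:restart}.

Put $\delta'=\theta\delta$ and
\[
\wt J=\E\int_{[0,\infty)}e^{-\delta't}\,d\wt R(t),\qquad A=\delta'\int_0^\infty e^{-\delta's}\,\E\,P\cdot\wt X(s)\,ds .
\]
All integrals here converge absolutely, by \eqref{e:bal} and admissibility. Integrating the expectation of \eqref{e:R} against $\delta e^{-\delta t}dt$ gives
\begin{equation}\label{e:J1}
\E\int_{[0,\infty)}e^{-\delta t}\,dR(t)\le\theta\wt J+(1-\theta)(P\cdot x-A).
\end{equation}
Next insert the identity
\[
e^{-\delta't}=e^{-\delta t}+(\delta-\delta')\int_0^te^{-\delta's}e^{-\delta(t-s)}\,ds
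\]
into $\wt J$. Fubini's theorem, \eqref{e:restart} and the relation $\theta(\delta-\delta')=(1-\theta)\delta'$ give
\begin{equation}\label{e:J2}
\theta\wt J\le\theta\,V(x,\tau')+(1-\theta)\big(W(\tau')+A\big).
\end{equation}
The term $A$ cancels when \eqref{e:J2} is substituted into \eqref{e:J1}. This proves \eqref{e:disc}. Its right side is at most $W(\tau')$, so $W(\tau)\le W(\tau')$.
\end{proof}

\section{The Fast and Slow Limits}\label{app:lim}

\begin{proof}[Proof of Theorem \ref{t:fast}]
\emph{Lower bounds.} Fix $z\in(0,\infty)^n$. Do not stock, and reflect each $X_i$ downwards at $z_i$. Since $X\le z$, we have $g(X,\xi)\ge g(z,\xi)$. By \eqref{e:log},
\[
\frac{H_i(t)}{z_i}\ge E_i(t)-E_i(0)\ge\log\frac{x_i\wedge z_i}{z_i}+\int_0^tg_i(z,\xi(u/\tau))\,du+\tau N_i(t/\tau).
\]
Hence $\E R(t)\ge t\bar F_0(z)-K$, with $K=0$ if $x=z$. It follows that $Y(\tau)\ge\bar F_0(z)$ and $\delta\,[V(z,\tau)-P\cdot z]\ge\bar F_\delta(z)$. Now maximize over $z$.

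\emph{Upper bounds.} Let $\tau\le1$, $B=B_1$ and $|I|=\sum_iI_i$. Let $c=\min_i(C_i-P_i)>0$, or $c=1$ if there is no stocking. For an admissible strategy and $\delta\ge0$ put
\[
G_\delta(t)=\E\int_0^t\sum_iP_iX_i\Big(g_i-\delta+\frac{\tau a_i}2\Big)du-c\,\E|I|(t).
\]
By \eqref{e:bal}, $\E R(t)\le P\cdot x-\E\,P\cdot X(t)+G_0(t)$. Hence
\begin{equation}\label{e:G}
\E R(t)\le P\cdot x+G_0(t),\qquad
\E\int_{[0,\infty)}e^{-\delta t}dR\le P\cdot x+\int_0^\infty\delta e^{-\delta t}G_\delta(t)\,dt ,
\end{equation}
the second inequality holding for $\delta>0$.

Let $\wh X_i=X_i\wedge B$ and $F_\delta(z,e)=\sum_iP_iz_i(g_i(z,e)-\delta)$. By Assumption \ref{a:1}(b) and (c), replacing $X$ by $\wh X$ does not decrease the integrand of $G_\delta$. That integrand is therefore at most $F_\delta(\wh X,\xi)+K\tau$. For the same reason the maximum $M_\delta$ is attained in $[0,B]^n$.

Fix $\ell>0$ and put $t_k=k\ell\tau$. Constants $K_\ell$ below do not depend on $\tau$, $t$ or the strategy. Let
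\[
\eta_k=r^*\ell\tau+2\tau\max_i\sup_{0\le s\le\ell}|N_i(k\ell+s)-N_i(k\ell)|,
\]
so that $\E\eta_k\le K_\ell\tau$. For $t_k\le u\le u'\le t_{k+1}$, variation of constants gives
\[
X_i(u')\le\big(X_i(u)+I_i(u')-I_i(u)\big)e^{\eta_k}.
\]
Thus $\wh X_i(u')\le\wh X_i(u)+\beta_k$, where $\beta_k=B\eta_k+|I|(t_{k+1})-|I|(t_k)$. Applying this on $[t_k,u]$ and on $[u,t_{k+1}]$, we obtain
\[
|\wh X_i(u)-\wh X_i(t_k)|\le\wh X_i(t_k)-\wh X_i(t_{k+1})+2\beta_k .
\]
The first two terms on the right telescope. So replacing $\wh X(u)$ by $\wh X(t_k)$ on each complete block changes $\E\int_0^tF_\delta(\wh X,\xi)\,du$ by at most $K_\ell\tau(1+t+\E|I|(t))$. The last, incomplete block contributes at most $K_\ell\tau$.

After this replacement, stationarity shows that each block contributes at most $\ell\tau(M_\delta+\e_\ell)$, where
\[
\e_\ell=\E\sup_{z\in[0,B]^n}\Big|\frac1\ell\int_0^\ell F_\delta(z,\xi(s))\,ds-\bar F_\delta(z)\Big| .
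\]
The mean ergodic theorem and Assumption \ref{a:1}(a) give $\e_\ell\to0$ as $\ell\to\infty$. Once $K_\ell\tau\le c$, the stocking term is absorbed, and
\[
G_\delta(t)\le t\,(M_\delta+\e_\ell)+K_\ell\tau(1+t).
\]
Insert this into \eqref{e:G}, let $\tau\to0$, and then let $\ell\to\infty$. The convergence is monotone by Theorem \ref{t:mono}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:slow}]
Let $B=\max(B_1,x)$. Then $X\le B$ under every strategy.

\emph{Upper bound.} For $0\le u\le s$ we have $X(\tau s)\le B\exp\big(\tau\int_u^sr(\xi)\big)$. Therefore
\[
X(\tau s)\,g\big(X(\tau s),\xi(s)\big)\le\min\Big\{\lambda(\xi(s)),\ r^*B\exp\Big(\tau\inf_{0\le u\le s}\int_u^sr(\xi)\Big)\Big\}.
\]
By \eqref{e:bal}, stationarity and bounded convergence,
\[
Y(\tau)\le\E\min\big\{\lambda(\xi(0)),\,r^*Be^{-\tau Z(0)}\big\}.
\]
As $\tau\to\infty$, the right side tends to the asserted limit.

\emph{Lower bound.} Let $z^*(e)\in[0,B]$ be the smallest maximizer of $zg(z,e)$. For $h\in(0,1)$ define the adapted stationary process
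\[
m(s)=h+\frac1h\int_{s-h}^sz^*(\xi(u))\,du .
\]
It is Lipschitz and takes values in $[h,B+1]$. Lebesgue's differentiation theorem and stationarity give $\E|m(0)-z^*(\xi(0))|\to0$ as $h\to0$.

Reflect $X(\tau s)$ downwards at $m(s)$, and put
\[
\zeta(s)=\tau^{-1}\log\big(m(s)/X(\tau s)\big)\ge0 .
\]
Below, $\tau\ge1$ and $K$ depends on $h$ but not on $\tau$. The process $\zeta$ is $K$-Lipschitz on $[0,\infty)$. On $\{\zeta>0\}$ there is no harvesting, and $\zeta'\le K/\tau-g(m,\xi)$. Almost everywhere on $\{\zeta=0\}$, the catch per unit of real time is $mg(m,\xi)-m'/\tau$.

Fix $\eta>0$ and let $A=\{s:Z(s)=0,\ g(m(s),\xi(s))>\eta\}$. For a random set $G$ of times, write $\bar d(G)=\limsup_{T\to\infty}T^{-1}\E|G\cap[0,T]|$. Then
\begin{equation}\label{e:low}
Y(\tau)\ge\E\big[m(0)g(m(0),\xi(0));\,0\in A\big]-K/\tau-K\,\bar d(A\cap\{\zeta>0\}).
\end{equation}
We show that the last term tends to zero, by splitting at a level $\rho>0$.

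First consider $\{\zeta\ge\rho\}$. For $\e<\min(x,h)$, define $Z_\e$ like $Z$, with $g(\e,\cdot)$ in place of $r$. Below the level $\e$ the population is not harvested, and its growth rate is at least $g(\e,\xi)$. Hence $X(\tau s)\ge\e e^{-\tau Z_\e(s)}$, and
\[
\limsup_{\tau\to\infty}\bar d(A\cap\{\zeta\ge\rho\})\le\P\{Z(0)=0,\ Z_\e(0)\ge\rho/2\}.
\]
We have $0\le r-g(\e,\cdot)\le K\e$, and $u^{-1}\int_{-u}^0r(\xi)\to\bar r>0$ almost surely. So $Z_\e(0)\downarrow Z(0)$ as $\e\downarrow0$, and the left side is zero.

Now consider $\{0<\zeta<\rho\}$, and let $\tau\ge2K/\eta$. Almost everywhere on $A\cap\{0<\zeta<\rho\}$ the derivative of $\zeta\wedge\rho$ is at most $-\eta/2$. It vanishes almost everywhere on the rest of $A$. Put $\chi_k(s)=k\int_{s-1/k}^s\mathbf 1_A$, so that $0\le\chi_k\le1$ and $|\chi_k'|\le k$. Replacing $\mathbf 1_A$ by $\chi_k$ and integrating by parts gives
\begin{align*}
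\frac\eta2\,\big|A\cap\{0<\zeta<\rho\}\cap[0,T]\big|&\le-\int_0^T\mathbf 1_A\,(\zeta\wedge\rho)'\,ds\\
&\le\rho(1+kT)+K\int_0^T|\chi_k-\mathbf 1_A|\,ds .
\end{align*}
Combining the two cases,
\[
\limsup_{\tau\to\infty}\bar d(A\cap\{\zeta>0\})\le\frac2\eta\big(\rho k+K\,\E|\chi_k(0)-\mathbf 1_A(0)|\big).
\]
The right side tends to zero if we let $\rho\to0$ and then $k\to\infty$. Finally let $\tau\to\infty$, $\eta\to0$ and $h\to0$ in \eqref{e:low}, in this order.
\end{proof}

\section{Counterexamples}\label{app:counter}

\begin{proof}[Proof of Theorem \ref{t:conv}]
By continuity we may assume that $0<z_i'<z_i$ for all $i$. Put
\[
b_i=\log(z_i/z_i'),\qquad\beta=1+\max_ib_i,\qquad\Phi(x)=\sum_iP_iz_if_i(x).
\]
Take $P_k=1$, and take the other prices so small that $\Phi(z')<\Phi(z)$. Fix $\Phi_1$ strictly between these two numbers, and let $A=\sum_iP_iz_i(\beta-b_i)$.

The environment has period $2+\e$ and a uniform initial phase. Its seasons have lengths $1$, $\e$ and $1$. Their growth laws are, in this order,
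\[
g_i=-b_i,\qquad g_i=f_i(x),\qquad g_i=\beta\min\{1,\,2-x_i/z_i\}.
\]
The initial state is $z$. Let $K$ bound all $|f_i(x)|$ and $|x_if_i(x)|$ for $0\le x\le3z$, and assume that $K\e\le\min\{\log2,b_1,\dots,b_n\}$.

For $\tau\le1$, every strategy keeps $X\le2z$. Indeed, the first and third seasons preserve this bound. The second season raises $\log X_i$ by at most $K\e\tau$. It is entered with $X_i\le2z_ie^{-\tau b_i}$, or with $X\le z$ in the initial incomplete cycle.

\emph{Small $\tau$.} Use the constant threshold $z$. In the first two seasons $\log X_i$ falls by at most $\tau(b_i+K\e)\le\tau\beta$, so each cycle ends at $z$. The effort spent on species $i$ in a full cycle is therefore $\tau(\beta-b_i+\e f_i(z)+O(\tau))$. All of it is spent at the level $z_i$. Hence
\begin{equation}\label{e:c1}
\liminf_{\tau\downarrow0}Y(\tau)\ge\frac{A+\e\Phi(z)}{2+\e}=\sum_iP_iz_i\bar g_i(z).
\end{equation}
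Since $\bar g_i(z)>0$ for all $i$, this is an equilibrium yield of the averaged model.

\emph{The case $\tau=1$.} For any strategy, $R(t)\le P\cdot z+\sum_iP_i\int_0^tX_ig_i\,du$. We bound the integrals over one full cycle. Let $X^1$ and $X^2$ be the states at the ends of the first and second seasons, and let $h$ be the vector of catches in the second season.

At time $u\in[0,1]$ of the first season, $X_i\ge X_i^1e^{b_i(1-u)}$. So this season contributes at most $-(e^{b_i}-1)X_i^1$ to $\int X_ig_i$. In the third season $X_ig_i\le\beta\min(X_i,z_i)$. So that season contributes at most $p_i(X_i^2)$, where
\[
p_i(q)=\int_0^1\beta\min(qe^{\beta u},z_i)\,du .
\]
Moreover $X_i^1=X_i^2+h_i-\int X_if_i(X)\,du$, the integral being over the second season. The price-weighted total for the cycle is therefore at most
\begin{equation}\label{e:c2}
\sum_iP_i\big[G_i(X_i^2)-(e^{b_i}-1)h_i\big]+\int_{\text{season 2}}\Psi(X)\,du,
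\end{equation}
where $G_i(q)=p_i(q)-(e^{b_i}-1)q$ and $\Psi(x)=\sum_iP_ie^{b_i}x_if_i(x)$.

We have
\[
G_i'(q)=\min\{e^\beta,\max(z_i/q,1)\}-e^{b_i}.
\]
Thus $G_i$ has its unique maximum at $z_i'$, and $G_i(z_i')=z_i(\beta-b_i)$. Also $\Psi(z')=\Phi(z')<\Phi_1$. Choose $\rho>0$ such that $\Psi(x)\le\Phi_1$ for $|x-z'|_\infty\le3\rho$, and require $K\e\le\rho$.

If $|X^2-z'|_\infty\le\rho$ and $|h|_\infty\le\rho$, then $|X-z'|_\infty\le3\rho$ throughout the second season. In that case \eqref{e:c2} is at most $A+\e\Phi_1$. Otherwise the sum in \eqref{e:c2} is at most $A-c$, where $c>0$ does not depend on $\e$, while the integral is $O(\e)$. For small $\e$ the bound $A+\e\Phi_1$ thus holds in both cases. It follows that $Y(1)\le(A+\e\Phi_1)/(2+\e)$, which is smaller than the right side of \eqref{e:c1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:noise}]
Write $x=e^y$. In state $k$ the unharvested process $y=\log X$ has generator $u''+g_ku'$. Here $g_k=r_k-\kappa_kx$ and $(r_1,r_2)=(0,1)$. The chain has stationary law $\nu=(\frac9{10},\frac1{10})$, so $\bar g=\frac1{10}-x$.

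\emph{Slow switching.} Fix $\eta\in(0,1)$. Define $u_k\ge0$ by $u_k(-\infty)=0$ and
\[
u_k'(y)=\kappa_k^{-1}\max\{(\kappa_kx)^\eta,\ \kappa_kx\}.
\]
Then $u_k'$ is locally Lipschitz, $u_k'\ge x$, and $u_k-x$ is bounded. For $\kappa_kx<1$,
\[
u_k''+g_ku_k'=(\eta+g_k)u_k'\le(\eta+r_k)/\kappa_k .
\]
For $\kappa_kx>1$ the left side equals $x(1+r_k-\kappa_kx)$, which is at most $r_k/\kappa_k$ because $r_k\le1$.

Harvesting lowers $u_k$ by at least the amount caught. Since $u_1-u_2$ is bounded, switching adds at most $K_\eta\omega$ to the generator. It\^o's formula for $u_{\alpha(t)}(y(t))$ and localization give
\[
\wh Y(\omega)\le\sum_k\nu_k\frac{\eta+r_k}{\kappa_k}+K_\eta\omega .
\]
Letting $\omega\to0$ and then $\eta\to0$ gives the bound $1/90$.

\emph{Fast switching.} Reflect $X$ at the threshold $1$, so that $y\le0$. Define $u\le0$ by $u(0)=0$ and $u'=e^{x-1}$. Then
\[
u''+\bar gu'=\frac{u'}{10}\ge\frac1{10e}.
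\]
Following the perturbed test function method \citep{Ku84}, put
\[
u_k=u+\frac{(g_k-\bar g)u'}{10\omega}.
\]
The generator of the chain maps $(\varphi_k)$ to $\big(10\omega(\sum_j\nu_j\varphi_j-\varphi_k)\big)$. So the generator of $(y,\alpha)$, applied to $(u_k)$, equals $u''+\bar gu'+O(1/\omega)$, uniformly in $y\le0$.

The functions $u_k$ are bounded above, the functions $u_k'$ and $u_1-u_2$ are bounded, and $u_k'(0)=1+O(1/\omega)$. After time $0$ the catch equals the effort, because the threshold is $1$. It\^o's formula now gives
\[
\big(1+O(1/\omega)\big)\,\E H(t)\ge\Big(\frac1{10e}-O(1/\omega)\Big)t-K,
\]
with $K$ independent of $t$. Let $t\to\infty$ and then $\omega\to\infty$.
\end{proof}

\end{document}
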